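# Tight loss bounds for predicting continuous outcomes with infinitely many experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line prediction of continuous outcomes when the pool of experts is an arbitrary class of real-valued functions. Let $\Phi$ be the integral of the sequential fat-shattering dimension of the class. We give a deterministic learner whose total loss is at most $L^*+O(\sqrt{L^*\Phi}+\Phi)$, where $L^*$ is the loss of the best expert, however long the sequence is. This holds for the absolute loss and for all other nonnegative convex 1-Lipschitz losses. More generally, we determine within an absolute constant factor the worst-case regret for all values of the dimensions, the loss of the best expert and the number of trials. For each individual class the resulting formula is correct within one logarithmic factor. Finally, we construct a class that has loss at most 3 without noise, but unbounded loss with any positive amount of noise.

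## 1 Introduction

In on-line prediction, a learner repeatedly sees an input, announces a number, and is charged according to an outcome revealed afterwards. The sequence is arbitrary, and the learner is compared with the best member of a pool of experts [2, 3, 4]. Suppose that the best of $N$ experts has total absolute loss at most $K$. The Vee Algorithm of Kivinen and Warmuth [1] then loses at most $K+\sqrt{K\ln N}+\frac12\log_2N$ on continuous outcomes. This is the same bound as for binary outcomes, and it does not involve the number $T$ of trials. We ask what takes the place of $\ln N$ when the pool is an arbitrary class of real-valued functions.

For binary-valued classes the answer is the Littlestone dimension [5, 6, 7, 8]. For real-valued classes the natural parameter is the sequential fat-shattering dimension $\dim_\rho$ [9], and two extreme cases are understood. With no restriction on $K$, Block, Dagan and Rakhlin [10] bound the regret by $O(\sqrt T\int\sqrt{\dim_\rho}\,d\rho)$. For $K=0$, Daskalakis and Golowich [11] bound the loss by a truncated version of $\int\dim_\rho\,d\rho$, with a lower bound that matches up to logarithmic factors. Attias et al. [12] characterize the case $K=0$ by a tree dimension.

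Less is known between the extremes. Running exponential weights on a cover of the class [6, 9] gives bounds that grow with $T$. Doron-Arad, Mehalel and Mossel [13] bound the loss for $K=0$ by a metric entropy integral, and ask whether this can be extended to positive $K$. Sakaue [14] proves optimal bounds of order $1+\sqrt K$ for on-line convex optimization in finite dimension, which covers linear experts.

We solve the problem for all classes. Let $r_n$ be the largest scale at which the class shatters a tree of depth $n$, and let $\Phi=\sum_nr_n=\int\dim_\rho\,d\rho$. Theorem 8 shows that $\Phi$ can replace $\ln N$, up to constant factors. This answers the question of [13] for the absolute loss, with leading coefficient 1 in front of $K$. Theorems 9 and 11 show, whether or not $\Phi$ is finite, that the worst regret permitted by the numbers $r_n$ is within an absolute constant factor of

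$$B(K,T)=\sum_{n\le T}r_n+\Bigl(K\sum_{n\le T:\ r_n>K/T}r_n\Bigr)^{1/2}+\sqrt T\sum_{n\le T}\frac{\min\{r_n,K/T\}}{\sqrt n}\ .\tag{1.1}$$

The bounds of [11] and [10] correspond to $K=0$ and $K=T$. Two features of the binary theory fail in this generality. Continuous outcomes can be much harder than binary ones (Example 10). Also, a bounded loss without noise need not imply any tolerance to noise, even when the experts take only two values on each input (Theorem 15).

Our starting point is the geometric idea of [1]. Each outcome permits an interval of predictions, so it is enough to consider two outcomes at a time. For convex losses we find that two outcomes determine a window outside which an expert gains nothing more, and that the learner's expected loss controls the size of the window. This localizes the sequential Rademacher averages of [9]; a localization for the absolute loss was asked for in [11]. We bound the localized averages by adapting the multiscale fractional covers of [7, 10] to windows of varying size. The resulting algorithm is not computationally efficient, and the constants are not optimized.

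## 2 Basic notions

The pool of experts is a nonempty class $F$ of functions from a set $X$ to $[0,1]$. At trial $t$ the learner receives $x_t\in X$ and predicts $\hat y_t\in[0,1]$. It is then shown a *loss* $\ell_t$ and pays $\ell_t(\hat y_t)$. A loss is any convex 1-Lipschitz function from $[0,1]$ to $[0,\infty)$. The main example is the absolute loss $\ell_t(u)=|y_t-u|$ with an outcome $y_t\in[0,1]$. Quantile, hinge and $\varepsilon$-insensitive losses are also included.

For a sequence $z=((x_1,\ell_1),\ldots,(x_t,\ell_t))$, let $L(z)$ be the learner's total loss, and let $L^*(z)=\inf_{f\in F}\sum_i\ell_i(f(x_i))$. The *regret* is $L(z)-L^*(z)$. We write $R(F,K,T)$ for the infimum, over learners, of the supremum of the regret over sequences with at most $T$ trials and $L^*\le K$. The value $T=\infty$ allows all finite sequences. Allowing only absolute losses gives $R_{\rm abs}(F,K,T)\le R(F,K,T)$.

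Consider a complete binary tree whose internal nodes are labeled with pairs $(x,a)\in X\times\mathbb R$. A set $V\subseteq F$ *$\rho$-shatters* the tree if every leaf has an expert $f\in V$ such that $f(x)\le a$ where the path to the leaf turns left, and $f(x)\ge a+\rho$ where it turns right. Let $\dim_\rho(V)$ be the supremum of the depths of such trees, with $\dim_\rho(\emptyset)=-1$. The *widths* of $F$ are

$$r_n=\sup\{\rho>0:\dim_\rho(F)\ge n\}\ ,$$

where $\sup\emptyset=0$. They are nonincreasing, and $r_1=\sup_{x,f,g}|f(x)-g(x)|$. We put $\Phi_m=\sum_{n\le m}r_n$ and $\Phi=\sum_nr_n=\int_0^1\dim_\rho(F)\,d\rho$. The letters $c$ and $C$ denote positive absolute constants.

**Example 1.** The experts at the leaves of a $\rho$-shattered tree are at least $\rho$ apart in the supremum norm. Hence $\Phi\le\log_2N$ for a pool of $N$ experts. More generally, $\Phi\le2\int_0^1\log_2N(\varepsilon)\,d\varepsilon$, where $N(\varepsilon)$ is the covering number in that norm. For a binary-valued class, $\Phi$ is the Littlestone dimension. □

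## 3 Framework for analysis

As in [1], we charge the loss of each trial to the change in a potential. We define our potential by means of simple randomized adversaries.

A *two-outcome strategy* is a finite binary tree in which each internal node carries an input $x$, two losses $\ell^+$ and $\ell^-$, and a probability $p$. The strategy presents $x$, chooses $\ell^+$ with probability $p$ and $\ell^-$ otherwise, and moves to the corresponding child. This produces a random sequence $Z$. The *cost* of the node is

$$\gamma=\min_{u\in[0,1]}\bigl(p\,\ell^+(u)+(1-p)\,\ell^-(u)\bigr)\ .$$

Let $H$ be the expected total cost of the visited nodes.

Fix $0\le\eta\le1/2$ and $T\le\infty$. For a sequence $z$ of length $|z|\le T$, define

$$P(z)=\sup\bigl\{(1-\eta)H-\mathbb E\,L^*(zZ)\bigr\}\ ,$$

where $zZ$ is the concatenation and the supremum is over strategies of depth at most $T-|z|$. The empty strategy and the nonnegativity of losses give

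$$-L^*(z)\le P(z)\le P(\emptyset)\ .\tag{3.1}$$

Assume that $P(\emptyset)$ is finite, and write $\Delta(z,x,\ell)=P(z)-P(z(x,\ell))$.

**Lemma 2.** *If $|z|<T$ and $x\in X$, there is $u\in[0,1]$ such that*

$$(1-\eta)\,\ell(u)\le\Delta(z,x,\ell)\quad\text{for every loss }\ell\ .\tag{3.2}$$

**Proof.** Let $\varphi_\ell(u)=(1-\eta)\ell(u)-\Delta(z,x,\ell)$. Take any $\ell^+$, $\ell^-$ and $p$. Place them with $x$ at the root of a strategy, and continue below the root with nearly optimal strategies. This shows

$$P(z)\ge(1-\eta)\gamma+pP(z(x,\ell^+))+(1-p)P(z(x,\ell^-))\ ,$$

that is, $\min_u\bigl(p\varphi_{\ell^+}(u)+(1-p)\varphi_{\ell^-}(u)\bigr)\le0$. Since $p$ is arbitrary, the minimax theorem gives a point at which both convex functions are nonpositive. The sets $\{u:\varphi_\ell(u)\le0\}$ are thus compact intervals that meet pairwise, so they have a common point. □

**Algorithm 3.**

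**Parameters:** $\eta\in[0,1/2]$ and $T\le\infty$ such that $P(\emptyset)<\infty$.

**Initialization:** Let $z$ be the empty sequence.

**Prediction:** Given $x_t$, output any $u$ that satisfies (3.2) with $x=x_t$.

**Update:** Append $(x_t,\ell_t)$ to $z$.

Summing (3.2) over the trials and using (3.1), we obtain $(1-\eta)L\le L^*+P(\emptyset)$. No learner has a smaller additive constant, since every learner has expected loss at least $H$ against a strategy. As $\eta\le1/2$, it follows that

$$L-L^*\le2\eta L^*+2P(\emptyset)\ .\tag{3.3}$$

For absolute losses, (3.2) is the prediction rule of the Vee Algorithm with a different potential. Related tree potentials appear in [8, 12].

It remains to bound $P(\emptyset)$. A *sign process* of length $T<\infty$ consists of the following objects on a finite probability space with $\sigma$-fields $\mathcal G_1\subseteq\cdots\subseteq\mathcal G_{T+1}$:

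- an input $x_t$, a weight $w_t\ge0$ and a compact interval $I_t$, all $\mathcal G_t$-measurable;
- a $\mathcal G_{t+1}$-measurable sign $\epsilon_t$ that is uniform on $\{-1,1\}$ given $\mathcal G_t$;
- a random expert $f\in F$, which may depend on everything.

We call $I_t$ the *window*. Its length is $h_t$, and $\pi_t(u)$ is its point nearest to $u$. The *gain* of the process is

$$G=\mathbb E\sum_{t=1}^T\epsilon_tw_t\,\pi_t(f(x_t))\ .$$

**Lemma 4.** *For every two-outcome strategy of depth at most $T<\infty$ and every $\delta>0$, there is a sign process of length $T$ with*

$$H-\mathbb E\,L^*(Z)\le G+\delta\ ,\qquad w_t\le2\ ,\qquad\mathbb E\sum_tw_t^2h_t\le4H\ .$$

**Proof.** Pad the strategy to depth $T$ with zero losses. Extend every loss to $\mathbb R$ with slope $-1$ to the left of 0 and slope 1 to the right of 1. It remains convex, nonnegative and 1-Lipschitz.

Consider a node, and let $u_0$ attain its cost $\gamma$. Then $u_0$ minimizes the expected loss over all of $\mathbb R$. Hence there are subgradients $-s^+$ of $\ell^+$ and $-s^-$ of $\ell^-$ at $u_0$ with $ps^++(1-p)s^-=0$. Let $\ell$ be the randomly chosen loss, and let $s\in[-1,1]$ be the corresponding value $s^\pm$.

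We claim that there is an interval $I$, with length $h$ and projection $\pi$, such that almost surely

$$\ell(u_0)-\ell(u)\le s\,(\pi(u)-u_0)\ \text{ for all }u\ ,\qquad\text{and}\qquad h\,\mathbb E|s|\le2\gamma\ .\tag{3.4}$$

If $s=0$ almost surely, take $I=\{u_0\}$. Otherwise we may assume $s^+>0>s^-$, and we take

$$I=\Bigl[\,u_0-\frac{\ell^-(u_0)}{|s^-|},\ u_0+\frac{\ell^+(u_0)}{s^+}\Bigr]\ .$$

Convexity and nonnegativity give $\ell(u_0)-\ell(u)\le\min\{s(u-u_0),\ell(u_0)\}$. For $s=s^+$ this minimum is $s^+(\min\{u,\max I\}-u_0)\le s^+(\pi(u)-u_0)$, and the other case is symmetric. Since $\mathbb E|s|=2ps^+=2(1-p)|s^-|$, we have $h\,\mathbb E|s|=2\gamma$. This proves (3.4).

Let $s_t$ and $I_t$ belong to the $t$th visited node. For each leaf choose an expert $f$ whose loss is within $\delta$ of $L^*(Z)$. As $s_t$ has conditional mean zero, (3.4) gives

$$H-\mathbb E\,L^*(Z)\le\delta+\mathbb E\sum_ts_t\,\pi_t(f(x_t))\ .$$

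At each visited node draw an independent copy $s_t'$ of $s_t$, which does not affect the play. It has mean zero given the whole play, so we may replace $s_t$ by $s_t-s_t'$ in the last sum. Write $s_t-s_t'=\epsilon_tw_t$ with $w_t=|s_t-s_t'|$, tossing a coin for $\epsilon_t$ when $w_t=0$.

Let $\mathcal G_t$ be generated by $w_t$ and all draws made before trial $t$. By symmetry $\epsilon_t$ is uniform given $\mathcal G_t$. At each node, $h\,\mathbb Ew^2=2h\,\mathbb Es^2\le2h\,\mathbb E|s|\le4\gamma$, which gives the last assertion. □

## 4 Describing the best expert

We bound the gain by approximating $f$ with sequences that can be generated on-line from short messages. The basic step is a version of the Standard Optimal Algorithm [5, 9].

**Lemma 5.** *Let $V\subseteq F$ be nonempty with $d=\dim_\rho(V)<\infty$. For every $x$ there is $a\in[0,1]$ such that both*

$$V^+=\{f\in V:f(x)>a+\rho\}\quad\text{and}\quad V^-=\{f\in V:f(x)<a-\rho\}$$

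*have dimension less than $d$ at scale $\rho$.*

**Proof.** Let $a$ be the infimum of those $b$ for which $\{f\in V:f(x)\le b\}$ has dimension $d$. Then $V^-$ has smaller dimension. Suppose $V^+$ shatters a tree of depth $d$. The finitely many experts at its leaves satisfy $f(x)\ge a+\delta+\rho$ for some $\delta>0$. The set $\{f\in V:f(x)\le a+\delta\}$ also shatters a tree of depth $d$. Joining the two trees under a root $(x,a+\delta)$ gives depth $d+1$, a contradiction. □

A *tracker at scale $\rho$* keeps a set $V$, initially $F$. On input $x$ it guesses the number $a$ constructed in Lemma 5. The guess is *wrong* for a target $f\in V$ if $|f(x)-a|>\rho$. It can then be *corrected* by a symbol $+$ or $-$, upon which the tracker replaces $V$ by the set $V^+$ or $V^-$ that contains $f$, and guesses again. To *inspect* a trial means to send corrections until the guess is right, followed by a symbol $\circ$. Over all trials at most $\dim_\rho(F)$ corrections are sent.

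We also need the standard inequality behind exponential weighting.

**Lemma 6.** *Let $\mu$ be positive weights of total at most 1 on a countable set of messages. For each message $\omega$, let $v_t^\omega$ be bounded and $\mathcal G_t$-measurable. For any random message $W$,*

$$\mathbb E\sum_t\epsilon_tv_t^W\le\Bigl(2\,\mathbb E\ln\frac1{\mu(W)}\cdot\mathbb E\sum_t(v_t^W)^2\Bigr)^{1/2}.$$

**Proof.** Since $\cosh a\le e^{a^2/2}$, for each $\lambda>0$ the sum

$$\sum_\omega\mu(\omega)\exp\Bigl(\lambda\sum_t\epsilon_tv_t^\omega-\frac{\lambda^2}2\sum_t(v_t^\omega)^2\Bigr)$$

has expectation at most 1. Keep only the term $\omega=W$, apply Jensen's inequality, and optimize $\lambda$. □

**Lemma 7.** *Let $J=\lfloor\log_2T\rfloor$. Every sign process of length $T$ satisfies*

$$G\le90\sum_{j=0}^J\sqrt{2^jQ_j}\ ,\qquad\text{where}\quad Q_j=\mathbb E\sum_tw_t^2\min\{h_t,2r_{2^j}\}^2\ .$$

**Proof.** By continuity, it suffices to prove this with $r_{2^j}$ replaced by $\rho_j=r_{2^j}+\delta$, where $\delta>0$. Then $\dim_{\rho_j}(F)\le2^j-1$. Put $q_{t,j}=w_t^2\min\{h_t,2\rho_j\}^2$, so that now $Q_j=\mathbb E\sum_tq_{t,j}$. If some $Q_j$ vanishes, then $w_th_t=0$ almost surely for all $t$, and $G=0$. We therefore assume that all $Q_j$ are positive.

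*The approximations.* For each stage $k=0,\ldots,J$ we run trackers $(j,k)$ at the scales $\rho_j$, $0\le j\le k$, with target $f$. Tracker $(0,k)$ is never wrong, since $\dim_{\rho_0}(F)=0$, and it needs no message. For $j\ge1$, trial $t$ is inspected for tracker $(j,k)$ if

$$U_{t,j,k}\le\lambda_{j,k}\,q_{t,j-1}\ ,\qquad\text{where}\quad\lambda_{j,k}=\frac{2^j4^{k-j}}{Q_{j-1}}\ .$$

The variables $U_{t,j,k}$ are uniform on $[0,1]$ and independent of each other and of the sign process. We adjoin them to every $\mathcal G_t$, which leaves the signs conditionally uniform. The expected number of inspected trials is at most $2^j4^{k-j}$.

Let $a_0,\ldots,a_k$ be the guesses of stage $k$ at trial $t$, after any corrections. Take the largest $i$ for which the intervals $[a_j-\rho_j,a_j+\rho_j]$, $j\le i$, have a common point, and let $g_t^k$ be the least such point. (A similar hierarchical rule is used in [11].) If trackers $0,\ldots,j$ of the stage are right, then $i\ge j$, and so

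$$|g_t^k-f(x_t)|\le2\rho_j\ .\tag{4.1}$$

*Their errors.* Fix a tracker $(j,k)$ with $j\ge1$. Write $\lambda=\lambda_{j,k}$ and $p_t=\min\{1,\lambda q_{t,j-1}\}$. Let $A_t$ be the event that its first guess at trial $t$ is wrong. The variable $U_{t,j,k}$ is independent of the pair $(A_t,p_t)$. Thus $\mathbb E\sum_tp_t1_{A_t}$ is the expected number of trials at which a correction is sent, and this is at most $2^j$.

The final guess is wrong only if $A_t$ occurs and the trial is not inspected. In that case $q_{t,j-1}=p_t/\lambda$. Hence

$$\mathbb E\sum_tq_{t,j-1}\,1[\text{final guess wrong}]\le2^j/\lambda=4^{j-k}Q_{j-1}\ .$$

Define $e_k\ge0$ by $e_k^2=\mathbb E\sum_tw_t^2\bigl(\pi_t(g_t^k)-\pi_t(f(x_t))\bigr)^2$. By (4.1), the $t$th term is at most $q_{t,k}$ if all trackers of the stage are right. It is at most $q_{t,j-1}$ if $j$ is the first wrong one. Therefore $e_k^2\le Q_k+\sum_{j=1}^k4^{j-k}Q_{j-1}$, which implies

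$$e_k\le2\sum_{j=0}^k2^{j-k}\sqrt{Q_j}\ .\tag{4.2}$$

*Their messages.* The message of tracker $(j,k)$ is the string of symbols sent to it, followed by a stop symbol. It contains at most $2^j$ symbols other than $\circ$. With $b=4^{k-j}$, give $\circ$ the probability $b/(b+1)$ and each of the other three symbols the probability $1/(3b+3)$. Let $\mu$ be the product of these probabilities. The expectation of $\ln(1/\mu)$ for the message is at most

$$2^jb\ln(1+1/b)+2^j\ln(3b+3)\le2^j\bigl(1+\ln6+(k-j)\ln4\bigr)\ .$$

The sum over $j\le k$ is at most $9\cdot2^k$.

A tracker can be run on any fixed message by reading up to the next $\circ$ at each inspected trial. If the message runs out or $V$ becomes empty, it guesses 0 from then on. For fixed messages, $g_t^k$ is therefore $\mathcal G_t$-measurable.

*Chaining.* Write

$$\pi_t(f(x_t))=\pi_t(g_t^0)+\sum_{k=1}^J\bigl(\pi_t(g_t^k)-\pi_t(g_t^{k-1})\bigr)+\bigl(\pi_t(f(x_t))-\pi_t(g_t^J)\bigr)\ .$$

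The first term is $\mathcal G_t$-measurable and contributes nothing to $G$. For the $k$th difference, apply Lemma 6 to the tuple of messages of stages $k$ and $k-1$, with product weights. Its contribution is at most $\sqrt{27\cdot2^k}\,(e_k+e_{k-1})$. By the Cauchy–Schwarz inequality, the last term contributes at most $\sqrt T\,e_J\le2^{(J+1)/2}e_J$. Using (4.2), we conclude that

$$G\le13\sum_{k=0}^J2^{k/2}e_k\le26\sum_{j=0}^J\sqrt{2^jQ_j}\,\sum_{i\ge0}2^{-i/2}\le90\sum_{j=0}^J\sqrt{2^jQ_j}\ .\qquad\square$$

## 5 Loss bounds

The sum in Lemma 7 runs over many scales, but a window contributes mainly at the scales near its own length. This allows all scales to share the single bound $\mathbb E\sum_tw_t^2h_t\le4H$.

Take the sign process of Lemma 4 and an integer $0\le m\le T$. In the following computation all indices satisfy $2^i,2^j\le m$. Define

$$\sigma_j=2\sum_{i\ge j}(3/2)^{i-j}r_{2^i}\ .$$

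Then $\sigma_j\ge2r_{2^j}$ and $\sigma_j\ge\frac32\sigma_{j+1}$. Moreover $\sum_j2^j\sigma_j\le8\sum_i2^ir_{2^i}\le16\Phi_m$. We omit indices with $\sigma_j=0$, for which $Q_j=0$. For any $h\ge0$, summing two geometric series gives

$$\sum_j\frac{\min\{h,\sigma_j\}^2}{\sigma_j}=\sum_{\sigma_j\le h}\sigma_j+\sum_{\sigma_j>h}\frac{h^2}{\sigma_j}\le6h\ .$$

Hence $\sum_jQ_j/\sigma_j\le24H$, and the Cauchy–Schwarz inequality yields

$$\sum_{2^j\le m}\sqrt{2^jQ_j}\le\sqrt{16\Phi_m\cdot24H}\le20\sqrt{\Phi_mH}\ .\tag{5.1}$$

**Theorem 8.** *If $\Phi<\infty$, there is a deterministic learner, depending only on $F$, that on every finite sequence of trials satisfies*

$$L\le L^*+C\bigl(\sqrt{L^*\Phi}+\Phi\bigr)\ .$$

**Proof.** If $\Phi=0$ there is only one expert, so assume $\Phi>0$. For any strategy, apply Lemmas 4 and 7 and (5.1), with $m$ and $T$ equal to its depth. This gives $H-\mathbb E\,L^*(Z)\le1800\sqrt{\Phi H}$. Subtracting $\eta H$ and maximizing over $H$, we get $P(\emptyset)\le900^2\Phi/\eta$ for the potential with $T=\infty$. By (3.3), Algorithm 3 satisfies

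$$L-L^*\le2\eta L^*+2\cdot900^2\,\Phi/\eta\ .\tag{5.2}$$

We tune $\eta$ by doubling. Epoch $i=0,1,\ldots$ runs a fresh copy with $\eta=2^{-i-1}$. It ends as soon as the best loss within the epoch exceeds $4^i\Phi$.

To bound the regret within an epoch, let $(x,\ell)$ be its last trial, and put $a=\inf_f\ell(f(x))$. Replace $\ell$ by $\max\{\ell-a,0\}$. This changes no prediction and does not decrease the regret. The best loss in the epoch is now at most $4^i\Phi+r_1\le2\cdot4^i\Phi$. By (5.2), the regret within the epoch is $O(2^i\Phi)$.

The total regret is at most the sum of the regrets within the epochs. If epoch $i\ge1$ is reached, then $L^*>4^{i-1}\Phi$, so $2^i\Phi\le2\sqrt{L^*\Phi}$. The bound follows. □

The next result needs no assumption on the class.

**Theorem 9.** *For every class $F$ and all $0\le K\le T<\infty$, we have $R(F,K,T)\le C\,B(K,T)$, with $B$ as in (1.1).*

**Proof.** Let $\theta=K/T$, and let $m$ be the number of $n\le T$ with $r_n>\theta$. Denote the last term of (1.1) by $\Psi$, so that $B=\Phi_T+\sqrt{K\Phi_m}+\Psi$. For $m<2^j\le T$ we have $r_{2^j}\le\theta$. Since $w_t\le2$,

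$$\sqrt{2^jQ_j}\le4\sqrt T\,2^{j/2}r_{2^j}\le8\sqrt T\sum_{2^{j-1}<n\le2^j}\frac{\min\{r_n,\theta\}}{\sqrt n}\ .$$

Together with (5.1), this gives $H-\mathbb E\,L^*(Z)\le1800\sqrt{\Phi_mH}+720\Psi$ for all strategies of depth at most $T$.

If $\Phi_m=0$, take $\eta=0$, so that $P(\emptyset)\le720\Psi$. Otherwise $P(\emptyset)\le900^2\Phi_m/\eta+720\Psi$, and we take $\eta=\min\{1/2,\sqrt{\Phi_m/K}\}$. In both cases (3.3) proves the claim. □

Taking $m=T$ in the same argument leaves no remaining scales, and gives the simpler bound

$$R(F,K,T)\le C\bigl(\sqrt{K\Phi_T}+\Phi_T\bigr)\ .\tag{5.3}$$

**Example 10.** The whole argument applies to any subfamily of the losses. For the absolute loss with binary outcomes, every window in Lemma 4 has length 0 or at least 1. Then $Q_j\le16r_{2^j}^2H$, so (5.2) holds with $\Phi$ replaced by $C(\sum_nr_n/\sqrt n)^2$.

For $N$ unrestricted experts, both quantities have order $\ln N$, in agreement with [1]. For $r_n=n^{-2/3}$, only the new quantity is finite. Binary outcomes then allow regret $O(\sqrt K+1)$, while by Theorem 11 continuous outcomes can force unbounded loss already at $K=0$. □

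## 6 Lower bounds

Our adversaries ignore the learner's predictions, so the lower bounds hold for randomized learners too. Suppose that at trial $t$ we pick an interval $[\alpha_t,\beta_t]\subseteq[0,1]$ and a uniform sign $\epsilon_t$. The outcome is $\beta_t$ if $\epsilon_t=1$ and $\alpha_t$ otherwise. The learner's expected absolute loss is at least $(\beta_t-\alpha_t)/2$, while for $u$ in the interval

$$|y_t-u|=\frac{\beta_t-\alpha_t}2-\epsilon_t\Bigl(u-\frac{\alpha_t+\beta_t}2\Bigr)\ .$$

If an expert $f$, chosen in hindsight, always predicts within the intervals, it follows that

$$\mathbb E(L-L^*)\ge\mathbb E\sum_t\epsilon_tf(x_t)\qquad\text{and}\qquad L^*\le\sum_t(\beta_t-\alpha_t)\ .\tag{6.1}$$

We also use Khintchine's inequality: a sum $S$ of $k$ uniform signs has $\mathbb E\max\{S,0\}\ge\sqrt{k/8}$.

**Theorem 11.** *Let $1\ge r_1\ge r_2\ge\cdots\ge0$ be any sequence, and define $B$ and $\Phi$ from it. For all $0\le K\le T<\infty$, some class whose $n$th width is at most $r_n$ for every $n$ has*

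$$R_{\rm abs}(F,K,T)\ge B(K,T)/38\ .$$

*Moreover, some such class has $R_{\rm abs}(F,K,\infty)\ge\max\{\Phi/2,\sqrt{K\Phi}/4\}$ for all $K\ge0$, where the right-hand side is infinite if $\Phi=\infty$.*

**Proof.** We use $\theta$, $m$ and $\Psi$ as in the proof of Theorem 9.

First let $F$ consist of all functions on the positive integers with $f(n)\in\{0,r_n\}$. Along a path of a $\rho$-shattered tree, the inputs $x$ are distinct and satisfy $r_x\ge\rho$. So the $n$th width is at most $r_n$.

Present each input $n\le N$ exactly $k$ times, with the interval $[0,r_n]$. For $k=1$ we have $L^*=0$ and expected regret at least $\Phi_N/2$. In general, (6.1) gives $L^*\le k\Phi_N$ and expected regret at least $\Phi_N\sqrt{k/8}$.

If $K\ge\Phi_N>0$, the choice $k=\lfloor K/\Phi_N\rfloor$ gives expected regret at least $\sqrt{K\Phi_N}/4$. If $K<\Phi_N$, the choice $k=1$ gives at least that much. Letting $N\to\infty$ proves the second assertion. For finite $T$, take first $N=T$ with $k=1$, and then $N=m$. The latter needs at most $T$ trials, because $\Phi_m\ge mK/T$. This class thus forces regret $\Phi_T/2$ and regret $\sqrt{K\Phi_m}/4$.

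It remains to find a class that forces $\Psi/32$, and we may assume $\theta>0$. For $i\ge0$ let

$$D_i=\{n\le T:2^{-i-1}\theta<\min\{r_n,\theta\}\le2^{-i}\theta\}\ ,\qquad n_i=|D_i|\ ,\qquad a_i=2^{-i-2}\theta\ .$$

An expert is specified by a string $b_i\in\{0,1\}^{n_i}$ for each nonempty $D_i$. On input $t\in\{1,\ldots,T\}$ it predicts $\sum_ia_i\,b_i(t\bmod n_i)$, a number in $[0,\theta/2]$.

We check the widths. If $n\in D_i$, then $n>n_0+\cdots+n_{i-1}$. Two leaves of any shattered tree of depth $n$ therefore have experts that share $b_0,\ldots,b_{i-1}$. These experts differ everywhere by at most $2^{-i-1}\theta<r_n$. If $n$ is in no $D_i$, there are fewer than $2^n$ experts, and the $n$th width is 0.

Now present the inputs $1,\ldots,T$ with the interval $[0,\theta]$. By (6.1), $L^*\le K$. Each residue class modulo $n_i$ contains at least $T/(2n_i)$ trials, and its bit can be chosen separately in hindsight. The expected regret is thus at least $\frac14\sum_ia_i\sqrt{Tn_i}$. Since $\sum_{n\in D_i}\min\{r_n,\theta\}/\sqrt n\le8a_i\sqrt{n_i}$, this is at least $\Psi/32$. □

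We next consider a fixed class. The difficulty is that the experts shattering a tree may predict far from its thresholds. We remove it by passing to a subtree.

**Lemma 12.** *For every class $F$ and all integers $n,k\ge1$,*

$$R_{\rm abs}\bigl(F,\ 3nk\,r_{\lceil n/20\rceil},\ nk\bigr)\ge nr_n\sqrt k/30\ .$$

**Proof.** Assume $r_n>0$. Take $0<r<r_n$ and an $r$-shattered tree of depth $n$, with one expert chosen for each leaf. Let $\rho=\frac32r_{\lceil n/20\rceil}$, so that $\dim_\rho(F)<n/20$. For each leaf, run the tracker at scale $\rho$ along its path with its expert as the target, inspecting every trial.

The resulting string has $n$ symbols $\circ$, ends in $\circ$, and has $i<n/20$ corrections. The number of such strings is at most

$$40^{n/20}\sum_{i\ge0}\binom{n-1+i}{i}\Bigl(\frac2{40}\Bigr)^i=40^{n/20}\Bigl(\frac{20}{19}\Bigr)^n\le2^{n/2}\ .$$

So a set $\Lambda$ of at least $2^{n/2}$ leaves shares one string. For these leaves the tracker's guess depends only on the node. At each node, the experts of the leaves of $\Lambda$ below it therefore predict within a common interval of length at most $2\rho$.

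Define the rank of a set of leaves as the largest $d$ such that some $2^d$ of them, with their lowest common ancestors, form a complete binary tree. A set of rank at most $d$ has at most $\sum_{i\le d}\binom ni$ elements. This follows by induction on $n$, since its parts in the two subtrees of the root cannot both have rank $d$ (compare [15]). As $\sum_{i\le n/10}\binom ni\le2^{0.47n}$, the set $\Lambda$ contains such a tree of depth greater than $n/10$.

Walk down this smaller tree. At a node $(x,a)$, present $x$ exactly $k$ times with the interval just found, and let $S$ be the sum of the signs. Go right if $S>0$ and left otherwise. The expert at the final leaf satisfies $Sf(x)\ge Sa+r\max\{S,0\}$ at each visited node. By (6.1), $L^*\le2\rho nk$, and the expected regret is at least $(n/10)\,r\sqrt{k/8}$. Let $r\to r_n$. □

**Theorem 13.** *For every class $F$ and all $0\le K\le T<\infty$,*

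$$R(F,K,T)\ge c\max_{n\le T}\Bigl(nr_n+\sqrt{nr_n\min\{K,Tr_n\}}\Bigr)\ge\frac{c\,B(K,T)}{3(1+\ln T)}\ .$$

**Proof.** Walk randomly down a $\rho$-shattered tree of depth $n$. Use the loss $\max\{u-a,0\}$ when turning left and $\max\{a+\rho-u,0\}$ when turning right. Then $L^*=0$, and the learner's expected loss is at least $n\rho/2$. Hence

$$R(F,0,n)\ge nr_n/2\ .\tag{6.2}$$

Let $\psi(n)=nr_n\min\{K,Tr_n\}$, and choose $n\le T$ that maximizes $\psi$. We may assume $\psi(n)>0$. The inequality $\psi(\lceil n/20\rceil)\le\psi(n)$ then implies $r_{\lceil n/20\rceil}\le20r_n$. Put

$$k=\Bigl\lfloor\frac{\min\{K,Tr_n\}}{60nr_n}\Bigr\rfloor\ .$$

If $k\ge1$, Lemma 12 applies within the limits $K$ and $T$, and gives regret at least $c\sqrt{\psi(n)}$. If $k=0$, then $\sqrt{\psi(n)}\le8nr_n$, and (6.2) suffices. This proves the first inequality.

For the second, let $M$ be the maximum in the statement. For $n\le T$ we have $r_n\le M/n$ and $\sqrt{T/n}\,\min\{r_n,K/T\}\le\sqrt{\psi(n)}/n\le M/n$. If $r_n>K/T$, we also have $Kr_n\le M^2/n$. Now sum over $n$. □

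**Example 14.** Suppose $r_n=\Theta(n^{-\alpha})$. This holds, with $\alpha=\beta/d$, for the Hölder class of smoothness $\beta$ on $[0,1]^d$. Evaluate (1.1), and use Theorem 13 with $n=1$, with $n=T$, and with $n$ near $\min\{T,(T/K)^{1/\alpha}\}$. For every such class and all $0\le K\le T$, we obtain

$$R(F,K,T)=\begin{cases}\Theta\bigl(1+\sqrt K\bigr)&\text{if }\alpha>1,\\[2pt]\Theta\bigl(T^{1-\alpha}+\sqrt T\,(K/T)^{1-1/(2\alpha)}\bigr)&\text{if }1/2<\alpha<1,\\[2pt]\Theta\bigl(T^{1-\alpha}\bigr)&\text{if }0<\alpha<1/2.\end{cases}$$

Here the constants may depend on the class. □

## 7 Noise-free bounds do not suffice

For binary-valued classes, the optimal loss at $K=0$ determines the order of the regret for all $K$ [8]. For real-valued classes with exact outcomes this can fail for a superficial reason: a single outcome may encode the identity of the expert [11]. One might hope to repair this by measuring the noise-free loss against all convex losses, since these need not reveal exact values. The next theorem shows that this does not help.

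**Theorem 15.** *There is a class $F$, taking at most two values on each input, such that $R(F,0,\infty)\le3$, but for every $K>0$ and all sufficiently large $T$,*

$$R_{\rm abs}(F,K,T)\ge c\,\frac{\ln T}{\ln\ln T}\ .$$

**Proof.** For $k\ge4$ we construct a class $F_k$ with $k$ levels. Let $d_j=k^{4(k+1-j)}$ for $1\le j\le k$. An expert is indexed by $b=(b_1,\ldots,b_k)$, where $b_j\in\{0,1\}^{d_j}$.

For $j<k$ and each suffix $\tau=(b_{j+1},\ldots,b_k)$, we choose a set $E_j(\tau)\subseteq\{1,\ldots,d_j\}$ of $d_j/k^2$ *erased* positions. We require the following property.

($*$) Every set $U$ of at least $d_j/k$ positions is disjoint from $E_j(\tau)$ for fewer than $2k^3$ suffixes $\tau$.

To obtain it, divide the positions into blocks of size $k^2$, and erase one random position per block, independently for all blocks and suffixes. A fixed $U$ avoids $E_j(\tau)$ with probability at most $e^{-d_j/k^3}$. There are at most $2^{2d_{j+1}}$ suffixes, hence at most $2^{4k^3d_{j+1}}\le2^{d_j}$ sets of $2k^3$ suffixes. There are also at most $2^{d_j}$ sets $U$. So ($*$) fails with probability at most $4^{d_j}e^{-2d_j}<1$. At level $k$ nothing is erased.

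An input of level $j$ is a tuple $(b_1',\ldots,b_{j-1}',i)$ with $1\le i\le d_j$. On it the expert $f_b$ predicts $1/d_j$ if

$$(b_1',\ldots,b_{j-1}')=(b_1,\ldots,b_{j-1})\ ,\qquad b_j(i)=1\ ,\qquad i\notin E_j(b_{j+1},\ldots,b_k)\ ,$$

and predicts 0 otherwise. Give the classes $F_k$ disjoint domains, extend their functions by zero, and let $F$ be their union.

*With noise.* Draw $b$ uniformly. For $j=1,\ldots,k$ in turn, present all inputs $(b_1,\ldots,b_{j-1},i)$, with outcomes $b_j(i)/d_j$. The learner's expected loss is at least $1/2$ per level. The expert $f_b$ errs only at erased positions, so it loses at most $1/k^2$ per level. Within $2k^{4k}$ trials we thus have $L^*\le1/k$ and $\mathbb EL\ge k/2$. Taking the largest $k$ with $2k^{4k}\le T$ proves the lower bound.

*Without noise.* The learner keeps a set $V$, initially $F$, and predicts $\min_{f\in V}f(x)$. After a positive loss it deletes the experts with $f(x)=0$.

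Suppose $L^*=0$. The class has only finitely many behaviors on a finite sequence, so some expert $f^*$ has zero loss, say $f^*\in F_k$. By induction $f^*$ stays in $V$. Indeed, a positive loss means that the learner predicted 0 while $f^*(x)=1/d_j$, where $j$ is the level of $x$. We then charge $1/d_j$, which covers the loss, to level $j$. Each charge shrinks $V$, and no input is charged twice.

The charged inputs of one level share their prefix, so they have distinct positions, and the level receives a total charge of at most 1. Call a level *full* once its charge reaches $1/k$. Since $k$ divides every $d_j$, the total charge is at most $1+(k-1)/k<2$ up to and including the trial at which a second level becomes full.

Suppose levels $i<j$ are full. A charge at level $j$ has fixed $b_1,\ldots,b_i$ for all experts in $V$. None of these experts erases a charged position of level $i$. By ($*$), we have $|V|<2k^3$. All later charges therefore add up to at most $2k^3/d_k\le1/2$, and the total loss is below 3. □

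This separation is nearly the largest possible. By (6.2), any class with $R(F,0,\infty)\le3$ has $r_n\le6/n$. By (5.3), its regret for fixed $K$ is then $O(\ln T)$. Conversely, (5.3) shows that the class of Theorem 15 has $B(0,T)\ge\Phi_T\ge c\ln T/\ln\ln T$ for large $T$, although $R(F,0,T)\le3$. Thus the logarithmic factor in Theorem 13 cannot be improved by more than a factor of order $\ln\ln T$.

## Bibliography

1. Jyrki Kivinen and Manfred K. Warmuth. Using experts for predicting continuous outcomes. In *Proc. European Conference on Computational Learning Theory*, 1993.

2. Nick Littlestone and Manfred K. Warmuth. The weighted majority algorithm. *Information and Computation, 108*:212–261, 1994.

3. Volodimir G. Vovk. Aggregating strategies. In *Proc. 3rd Annual Workshop on Computational Learning Theory*, pages 371–383, 1990.

4. Nicolò Cesa-Bianchi, Yoav Freund, David Haussler, David P. Helmbold, Robert E. Schapire and Manfred K. Warmuth. How to use expert advice. *Journal of the ACM, 44*:427–485, 1997.

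5. Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*:285–318, 1988.

6. Shai Ben-David, Dávid Pál and Shai Shalev-Shwartz. Agnostic online learning. In *Proc. Conference on Learning Theory*, 2009.

7. Noga Alon, Omri Ben-Eliezer, Yuval Dagan, Shay Moran, Moni Naor and Eylon Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *Proc. ACM Symposium on Theory of Computing*, 2021.

8. Yuval Filmus, Steve Hanneke, Idan Mehalel and Shay Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *Proc. Conference on Learning Theory*, 2023.

9. Alexander Rakhlin, Karthik Sridharan and Ambuj Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research, 16*:155–186, 2015.

10. Adam Block, Yuval Dagan and Alexander Rakhlin. Majorizing measures, sequential complexities, and online learning. In *Proc. Conference on Learning Theory*, 2021. arXiv:2102.01729.

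11. Constantinos Daskalakis and Noah Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. In *Proc. ACM Symposium on Theory of Computing*, 2022. arXiv:2111.08911.

12. Idan Attias, Steve Hanneke, Alkis Kalavasis, Amin Karbasi and Grigoris Velegkas. Optimal learners for realizable regression: PAC learning and online learning. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2307.03848.

13. Ilan Doron-Arad, Idan Mehalel and Elchanan Mossel. Online realizable regression and applications for ReLU networks. In *Proc. Conference on Learning Theory*, 2026. arXiv:2602.19172.

14. Shinsaku Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

15. Andrzej Ehrenfeucht and David Haussler. Learning decision trees from random examples. *Information and Computation, 82*:231–246, 1989.
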